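# Extreme statistics in the harmonically confined $1d$ Riesz gas with $-2<k<-1$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ particles on a line, held by a harmonic trap and repelling through the pair potential $-|X_i-X_j|^{-k}$ with $-2<k<-1$. This range lies beyond the Coulomb point $k=-1$, and the energy is not convex on ordered configurations. When the inverse temperature $\beta$ is asymptotic to a positive multiple of $N^{-k(k+1)/((k+2)(k+3))}$, we prove that the rightmost particles, centred and scaled, converge in law. The limiting distribution of $X_{\max}$ has a right tail with exponent $(3-k)/2$ and an explicit constant. Its left tail has exponent $3$, with a constant that we only bound. When $\beta$ is of larger order, in particular at every fixed temperature, we prove that $X_{\max}$ is asymptotically Gaussian, with variance asymptotic to a multiple of $\beta^{-1}N^{-(k+1)/(k+3)}$. This determines the edge fluctuation exponent for $-2<k<-1$, and disproves the value conjectured in this range by Kethepalli, Kulkarni, Kundu, Majumdar, Mukamel and Schehr.

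## 1. Introduction

The best understood extreme of a strongly correlated system is the rightmost charge of the log-gas. In a harmonic trap its fluctuations follow the Tracy–Widom law [1, 2], whose tails decay as $e^{-c|t|^3}$ on the left and $e^{-ct^{3/2}}$ on the right.

Dhar, Kundu, Majumdar, Sabhapandit and Schehr [3, 4] showed that this law changes with the interaction. They treated the $1d$ Coulomb gas, or jellium, where the repulsion is linear and has strength $\alpha$. Their limiting distribution solves
$$F_\alpha'(t)=A(\alpha)\,e^{-t^2/2}F_\alpha(t+4\alpha),$$
and has tails $e^{-|t|^3/(24\alpha)}$ and $e^{-t^2/2}$. Chafaï, García-Zelada and Jung [5] later proved edge limit theorems for the jellium with various backgrounds. These works use the fact that ordered Coulomb charges interact only through the ordering constraint. The conclusion of [4] asks what happens for the Riesz interaction $|X_i-X_j|^{-k}$, where this simplification is lost.

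We answer this question for $-2<k<-1$. The macroscopic picture in this range is known. The limiting density diverges at the edges [6–8], and the gas constrained by a wall was studied in [9, 11]. Kethepalli et al. [10] computed the large deviation functions of $X_{\max}$.

For the typical fluctuations we know only of the numerical study in [10]. At fixed temperature the gas has size of order $N^{1/(k+2)}$. The standard deviation of $N^{-1/(k+2)}X_{\max}$ was observed to scale as $N^{-\eta_k}$, in agreement with a numerical inversion of the Hessian at the ground state. For $-2<k<-1$ it was conjectured [10, Eq. (36)] that
$$\eta_k=\frac{4}{(k+2)(3-k)}.\tag{1}$$

Rigorous fluctuation estimates for $k>-1$, such as [12, 13], rest on the convexity of the energy on ordered configurations. For $k<-1$ the pair potential is concave, and the Hessian is unbounded below near a collision.

Our aims, for the harmonic trap and every $-2<k<-1$, are:

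- to construct the counterpart of $F_\alpha$, at the temperature where the fluctuations of the outermost particles are comparable to their spacing, and to find its tail exponents;
- to prove a Gaussian limit at lower temperatures, and to find the true value of $\eta_k$.

The proof has two parts. We first show that the gas is close to a crystal, apart from a tight number of particles at each edge. The key is a maximum principle for the gaps. We then show that, near this crystal, the energy is ferromagnetic in the partial sums of the positions.

Several ingredients have precedents. Estimates obtained by moving one particle are familiar for Coulomb gases; see [14]. The Hessian description of the variance was proposed in [10], and a Riesz Hessian is treated as an electrical network, for $-1<k<0$, in [13].

## 2. The model and a summary of the results

Fix $-2<k<-1$ and $J>0$. The positions have density proportional to $e^{-\beta E}$, where $\beta$ may depend on $N$ and
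$$E=\frac12\sum_{i=1}^NX_i^2-J\sum_{i<j}|X_i-X_j|^{-k}.$$
The model of [4] corresponds to $k=-1$, $J=2\alpha$, $\beta=1$.

Put $b=-k-1\in(0,1)$ and
$$w(y)=|y|^{b-1},\qquad \varphi(y)=\frac{\operatorname{sgn}(y)|y|^b}{b},\qquad \Phi(y)=\frac{|y|^{1+b}}{b(1+b)},$$
so that $\Phi''=\varphi'=w$. With $B_b=\Gamma(1-b/2)^2/\Gamma(2-b)$, define
$$\ell=\Big(\frac N{B_b}\Big)^{\frac2{2-b}},\qquad \kappa=\frac{\pi\ell^{b/2}}{\sin(\pi b/2)},\qquad a=\big(Jb(1+b)\kappa\big)^{\frac1{1-b}},\qquad \theta_N=\frac{\beta a^2}{\kappa}.$$
The change of variables $X_i=a(\ell/2-x_i)$ gives $\beta E=\theta_NH$, where
$$H(x)=\frac\kappa2\sum_i(x_i-\ell/2)^2-\sum_{i<j}\Phi(x_i-x_j).$$
We order the particles as $x_1\le\dots\le x_N$, so that $X_{\max}=a\ell/2-ax_1$. The inverse temperature at the edge is
$$\theta_N=\text{const}\cdot\beta\,N^{k(k+1)/((k+2)(k+3))}.$$

**a) Typical fluctuations.**

**Theorem 1.** *Suppose $\theta_N\to\theta\in(0,\infty)$. Then $(x_1,x_2,\dots)$ converges, in finite-dimensional distributions, to a law depending only on $k$ and $\theta$. It is the unique Gibbs measure of the half-infinite gas, in the sense of Section 5.1. In particular,*
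$$\operatorname{Prob}(X_{\max}\le a\ell/2+at)\longrightarrow F_{k,\theta}(t),$$
*where $F_{k,\theta}$ is an absolutely continuous distribution function. All moments of $x_1$ converge. The gap between the two rightmost particles, divided by $a$, also converges in law.*

**b) Tails.**

**Theorem 2.** *Let $\theta\in(0,\infty)$. As $t\to\infty$,*
$$1-F_{k,\theta}(t)=\exp\Big[-\theta C_b\,t^{(3-k)/2}(1+o(1))\Big],\qquad C_b=\frac{8(1-b)B_b}{b(2+b)(4+b)}.$$
*There are $c,C>0$, depending only on $k$, such that $e^{-C\theta t^3}\le F_{k,\theta}(-t)\le e^{-c\theta t^3}$ for all large $t$.*

Thus $F_{k,\theta}$ is neither Gaussian, nor Tracy–Widom, nor one of the laws $F_\alpha$. The two exponents are those with which the rate functions of [10] vanish at the edge. Formally, $b\to0$ turns the right tail into $e^{-\beta(at)^2/2}$, as in [4].

**c) Low temperature.**

**Theorem 3.** *There is $\sigma_k\in(0,\infty)$ such that, whenever $\theta_N\to\infty$,*
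$$\sqrt{\beta/\kappa}\,\big(X_{\max}-\langle X_{\max}\rangle\big)\longrightarrow\mathcal N(0,\sigma_k^2)$$
*in law and with all moments. This applies to every fixed $\beta>0$, and gives*
$$\eta_k=\frac1{k+2}+\frac{k+1}{2(k+3)}.\tag{2}$$

The value (2) exceeds (1) by $b^2(1+b)/[2(1-b)(2-b)(4+b)]$, so (1) fails throughout $-2<k<-1$. At $k=-3/2$ the two values are $11/6$ and $16/9$.

## 3. Some basics on the Riesz gas

Throughout, $N$ is large. The constants $c,C$ do not depend on $N$, and depend only on $b$ unless other parameters have been fixed. We often use the reflection symmetry $y\mapsto\ell-y$.

### 3.1 Potential and discrepancy

The density $\rho(y)=[y(\ell-y)/\ell]^{-b/2}$ on $(0,\ell)$ has mass $N$. It satisfies the classical identity $w*\rho=\kappa$ on $[0,\ell]$ [7, 15]. Hence
$$\zeta(y)=\tfrac\kappa2(y-\ell/2)^2-\Phi*\rho(y)-\text{const}$$
vanishes on $[0,\ell]$ for a suitable constant. For $t>0$ we have $\frac{d}{dt}\zeta''(-t)=(1-b)\int(z+t)^{b-2}\rho(z)\,dz$. Integrating gives
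$$c\min(t,\ell)^{b/2}\le\zeta''(-t)\le Ct^{b/2},\qquad \lim_{N\to\infty}\zeta(-t)=C_b\,t^{2+b/2}.\tag{3}$$

We use three further standard facts about the Riesz kernel $w$.

**(P1)** [15] Let $\mathcal L$ be the multiple of $(-\partial^2)^{b/2}$ that inverts convolution with $w$. If $f\in C_c^\infty$, or $f$ is the indicator of a bounded interval, then $f=w*\mathcal Lf$. The function $\mathcal Lf$ is integrable and is $O(|u|^{-1-b})$ at infinity.

**(P2)** [16] Let $\psi_\lambda$ be the probability density proportional to $(\lambda^2+y^2)^{-(1+b)/2}$. Then $w*\psi_\lambda=w_\lambda$, where $w_\lambda(y)=(\lambda^2+y^2)^{(b-1)/2}$.

**(P3)** [15, 17] For $y\notin I=[e,e']$, the balayage measure
$$m_y(dz)=\frac{\sin(\pi b/2)}\pi\Big(\frac{|y-e||y-e'|}{(z-e)(e'-z)}\Big)^{b/2}\frac{dz}{|y-z|}\quad\text{on }I$$
has mass at most one. It satisfies $w*m_y\le w(\cdot-y)$, with equality on $I$.

For a configuration $x$, define
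$$U(y)=\tfrac\kappa2(y-\ell/2)^2-\sum_j\Phi(y-x_j),\qquad D(y)=\#\{j:x_j\le y\}-\int_{-\infty}^y\rho,\qquad G=w*D.$$
Then $U'=\zeta'-G$ and $\partial_iH=U'(x_i)$. Moving particle $i$ to $y$ produces a configuration $x^{i\to y}$ and lowers $H$ by
$$\Delta(i,y)=U(x_i)-U(y)-\Phi(y-x_i).$$

Let $d(y)=\min(|y|,|y-\ell|)$ and $p=b^2/2$. Note that $p<b/2$. For $r\ge2$ put
$$q=r^{1-b/2},\qquad\lambda(y)=q\,(r+d(y))^{b/2}.$$
An interval of length $\lambda(y)$ near $y$ should hold about $q$ particles. We have $r\le\lambda\le r+d$ and
$$\lambda(z)\le\lambda(y)\big(1+|z-y|/\lambda(y)\big)^{b/2}.$$
In particular $\lambda(z)\asymp\lambda(y)$ when $|z-y|\le C\lambda(y)$.

Define $r(x)$ as the least $r\ge2$ for which $|G|\le q\lambda^b$ on $\mathbb R$. For $r\ge r(x)$ and $\lambda=\lambda(y)$,
$$|G(y+\lambda u)|\le q\lambda^b(1+|u|)^p.\tag{4}$$
Finally, $\rho(z)\le C(|z|^{-b/2}+|z-\ell|^{-b/2})$ gives, for every $s>0$,
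$$\int\min(|u|^{b-1},|u|^{b-3})\,\rho(y+su)\,du\le C(s+d(y))^{-b/2}.\tag{5}$$
For $s=\lambda(y)$ the right side is at most $Cq/\lambda(y)$.

**Lemma 1.** *Let $r\ge r(x)$ and $\lambda=\lambda(y)$.*

*(a) For $f\in C_c^\infty$ and $K\ge1$, we have $|\int f(u)D(y+K\lambda u)\,du|\le C_f\,qK^{p-b}$. Also $\|D\|_\infty\le Cq$.*

*In (b) and (c) assume $\operatorname{dist}(y,[0,\ell])\le C_1r$. The constants there depend on $C_1$.*

*(b) There is a constant $K$ such that, if $K\lambda\le\ell$, some particle lies within $K\lambda$ of $y$.*

*(c) For every set $A$ of at most two labels, $U''(y)+\sum_{j\in A}w(y-x_j)\le Cq\lambda^{b-1}$.*

*Proof.* The first bound follows from (P1), scaling and (4). Applied to $f'$, it shows that the integrals of $f((\cdot-y)/(K\lambda))$ against $\sum_j\delta_{x_j}$ and against $\rho$ differ by $O(qK^{p-b})$.

By (5), the interval $[y-\lambda,y+\lambda]$ therefore has $\rho$-mass $O(q)$ and contains $O(q)$ particles. So both the oscillation of $D$ there and a smooth average of $D$ are $O(q)$. This proves (a).

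In (b), the $\rho$-mass within $(C_1+1)\lambda$ of $y$ is at least $cq$. This exceeds the error $O(qK^{p-b})$ when $K$ is large.

For (c), fact (P2) gives
$$U''(y)+\sum_j(w-w_\lambda)(y-x_j)=\zeta''(y)+(w-w_\lambda)*\rho(y)-\psi_\lambda'*G(y).$$
The three terms on the right are $O(q\lambda^{b-1})$, by (3), (5) and (4) respectively. Now use $w_\lambda\le\min(w,\lambda^{b-1})$. ∎

### 3.2 Lowering the energy by moving one particle

**Lemma 2.** *Let $r=r(x)$ and $R=\max_i\operatorname{dist}(x_i,[0,\ell])$. There are constants $C_0,r_0$ with the following properties.*

*(a) If $R\ge C_0\min(r,\ell)$, a particle $x_i$ at distance $R$ from $[0,\ell]$ has a move with $|y-x_i|\le\lambda(x_i)$ and $\Delta(i,y)\ge c\lambda(x_i)(r^{1+b/2}+R)$.*

*(b) If $r\ge r_0$, there is a move with $|y-x_i|\le C\lambda(x_i)$ and $\Delta(i,y)\ge c\,r^{2-b/2}\lambda(x_i)^b$.*

*Proof.* (a) Since $|D|\le N$, we have $\|G\|_\infty\le C\ell^{1-b/2}(R+\ell)^b$. The minimality of $r$ gives
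$$r^{1+b/2}\le C\ell^{1-b/2}(R+\ell)^b.\tag{6}$$
We may assume $x_1=-R$. On $[-R,-R/2]$ there are two cases, for a large constant $C_1$.

- If $R\ge C_1\ell$, then $-\zeta'\ge c\ell^{b/2}R$. Both $|G|$ and $r^{1+b/2}$ are at most $C\ell^{b/2}R(\ell/R)^{1-b}$.
- If $C_0r\le R\le C_1\ell$, then $-\zeta'\ge cR^{1+b/2}$ and $|G|\le CR^{1+b/2}(r/R)^{1+b/2-p}$.

Choose $C_1$ large, and then $C_0\ge C_1$ large. In both cases $r\le R$ and $-U'\ge c(r^{1+b/2}+R)$. Move $x_1$ to the right by $\lambda(x_1)/4\le R/2$. The term $\Phi$ is $O(\lambda(x_1)R^b)$ and is absorbed.

(b) By (a) we may assume $R<C_0\min(r,\ell)$, and then $r\le C\ell$ by (6). Every $y\in\mathcal J=[-C_0r,\ell+C_0r]$ is within $C\lambda(y)$ of a particle. This is Lemma 1(b), or is trivial if $K\lambda(y)>\ell$. Consequently the gaps have length $O(\lambda)$, and $|x_1|+|x_N-\ell|\le Cr$.

Fix $K_0$ large, then $\varepsilon$ small, then $r_0$ large. Suppose that $\Delta(i,y)\le\varepsilon r^{2-b/2}\lambda(x_i)^b$ whenever $|y-x_i|\le K_0\lambda(x_i)$. Since $r^{2-b/2}\le q\lambda$ and $q$ is large, for these moves
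$$U(x_i)\le U(y)+2\varepsilon q\lambda(x_i)^{1+b}.\tag{7}$$

Call $y\in\mathcal J$ *$\delta$-low* if
$$U(y)\le\min_{|z-y|\le\lambda(y)}U(z)+\delta q\lambda(y)^{1+b}.$$
For $\delta\le1$, Lemma 1(c) and Taylor's inequality at $y\pm\sqrt\delta\,\lambda(y)$ show that such a point satisfies $|U'(y)|\le C\sqrt\delta\,q\lambda(y)^b$. We apply this three times.

First, the particles are $2\varepsilon$-low. So $|U'(x_i)|\le C\sqrt\varepsilon\,q\lambda(x_i)^b$.

Second, inside a gap $U''''=-\sum_jw''(\cdot-x_j)<0$. Hence $U$ lies below the cubic that matches $U$ and $U'$ at the two ends. By (7) and the bound on $U'(x_i)$, every point of the gap is $C\sqrt\varepsilon$-low.

Third, suppose $0\le y<x_1$ and $U'(y)>0$. The function $U'$ is concave to the left of $x_1$, so $U'\ge-|U'(x_1)|$ on $[y,x_1]$. Thus $U(y)\le U(x_1)+C\lambda(y)|U'(x_1)|$, and $y$ is again $C\sqrt\varepsilon$-low.

Since $\zeta'\ge0$ on $[0,\infty)$, we have shown that
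$$-G\le C\varepsilon^{1/4}q\lambda^b\quad\text{on }I=[0,x_N].\tag{8}$$

We extend (8) to all of $\mathbb R$. Outside $I$ we have $D\ge0$. If $x_N\le0$ this gives $G\ge0$ everywhere. Otherwise (P3) gives $G(y)\ge\int G\,dm_y$ for $y\notin I$.

Put $t=\operatorname{dist}(y,I)$. Then $\int\operatorname{dist}(z,\partial I)^p\,m_y(dz)\le Ct^p$. This is clear if $t\ge|I|$. If $t<|I|$, the half of $I$ nearer to $y$ contributes at most
$$C\int_0^\infty u^p(t/u)^{b/2}\frac{du}{t+u}=Ct^p,$$
because $p<b/2$. The other half contributes at most $C|I|^p(t/|I|)^{b/2}\le Ct^p$.

Now $q\lambda^b=q^{1+b}(r+d)^p$ and $r+d\asymp r+\operatorname{dist}(\cdot,\partial I)$. So (8) holds on $\mathbb R$, with a larger constant. By reflection, $|G|\le C\varepsilon^{1/4}q\lambda^b$ on $\mathbb R$. For small $\varepsilon$ this contradicts the minimality of $r$. ∎

### 3.3 Consequences for the Boltzmann distribution

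Write $\theta=\theta_N$ and assume $\theta\ge\theta_0>0$. In the next lemma $C$ may depend on $\theta_0$, but $c$ does not.

**Lemma 3.** *There is a function $Y(x)\ge0$ with $\langle Y\rangle\le16$ such that, for all $i,y$ and with $\Lambda=r(x)+d(x_i)+|y-x_i|$,*
$$\Delta(i,y)\le\theta^{-1}\log(C\theta\Lambda^6Y).\tag{9}$$
*Moreover,*
$$|x_1|+|x_N-\ell|\le C\big(r(x)+\theta^{-1}\log_+Y\big),\tag{10}$$
$$\operatorname{Prob}(r(x)>t)\le e^{-c\theta t^3}\qquad(t\ge C).\tag{11}$$

*Proof.* Let $j$ be the rank of $y$ in $x^{i\to y}$, counted from the nearer end. For $f\ge0$ define
$$\mathcal Tf(x)=\sum_i\int\frac{e^{\theta\Delta(i,y)}f(x^{i\to y})}{(1+d(x_i))^2\,j^2}\,dy.$$
In $\langle\mathcal Tf\rangle$, exchange the integration variables $x_i$ and $y$. Since $\int(1+d)^{-2}\le4$ and $2\sum j^{-2}\le4$, we get $\langle\mathcal Tf\rangle\le16\langle f\rangle$.

Within distance $1$ of $y$ we have $|\partial_y\Delta|\le C\Lambda^2$, and $j\le C\Lambda$ by Lemma 1(a). Integrating over an interval of length $\theta_0/(\theta\Lambda^2)$ gives
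$$\mathcal Tf(x)\ge\frac{e^{\theta\Delta(i,y)}}{C\theta\Lambda^6}\inf_{|y'-y|\le1}f(x^{i\to y'}).\tag{12}$$
Taking $Y=\mathcal T1$ proves (9). Lemma 2(a) and (9) give $R\le C(r+\theta^{-1}\log_+Y)$. Lemma 1(b) gives $|x_1|+|x_N-\ell|\le C(r+R)$. This proves (10).

A move of length $s$ changes $G$ by at most $Cs^b$. Also $\partial_r(q\lambda^b)\ge r^{b/2}$. Hence the move changes $r^{1+b/2}$ by at most $Cs^b$, and lowers $r^3$ by at most $Cr^{2-b/2}s^b$.

Take $f=\exp[c_0\theta\min(r(x),A)^3]$, with $c_0=c_0(b)$ small. For the move in Lemma 2(b), the infimum in (12) is at least $e^{-\theta\Delta/2}f(x)$. That move has $\Delta\ge cr\Lambda^p$. Therefore $\mathcal Tf\ge32f$ on $\{r(x)\ge r_1\}$, for some $r_1=r_1(b,\theta_0)$.

This event thus carries at most half of $\langle f\rangle$, so $\langle f\rangle\le2e^{c_0\theta r_1^3}$. Let $A\to\infty$ and apply Markov's inequality. ∎

Call a configuration *$(T,\eta)$-regular* if $r(x)\le T$, $|x_1|+|x_N-\ell|\le T$, and
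$$\Delta(i,y)\le\eta\log\big(2+d(x_i)+|y-x_i|\big)\quad\text{for all }i,y.$$
Lemma 3 has three consequences.

- The probability of being $(T,T)$-regular tends to $1$ as $T\to\infty$, uniformly in $N$.
- Every moment of $x_1$ is bounded uniformly in $N$.
- If $\theta\to\infty$, the configuration is $(T,C\theta^{-1/2})$-regular, for a fixed $T$, outside an event of probability $O(e^{-\sqrt\theta})$.

For the last one, restrict to $r(x)\le C$ and $Y\le e^{\sqrt\theta}$.

## 4. Crystalline order away from the edges

### 4.1 A maximum principle for the gaps

Square brackets denote divided differences. Taking the third divided difference of the force balance $U'(x_i)=0$ removes the trap. This leads to the equation
$$\sum_{j\in\mathbb Z}\varphi(\cdot-z_j)[z_{m-1},z_m,z_{m+1},z_{m+2}]=0\qquad(m\in\mathbb Z).\tag{13}$$

**Lemma 4.** *Let $(z_j)_{j\in\mathbb Z}$ be increasing, with gaps bounded away from $0$, and suppose (13) holds. If some gap is maximal, all gaps are equal.*

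*Proof.* By scaling and translation, take the maximal gap to be $(z_0,z_1)=(0,1)$. Write $z_{-1}=-u$ and $z_2=1+v$, with $u,v\le1$, and consider (13) at $m=0$.

A term with $j\notin\{-1,0,1,2\}$ is a fixed average of $w''(t-z_j)/6$ over $t\in[z_{-1},z_2]$. It decreases strictly as $z_j$ recedes. Replacing all outer gaps by $1$ therefore lowers the sum, strictly unless they already equal $1$. It suffices to show that the new sum is nonnegative, and positive unless $u=v=1$.

Let $A_-,A_0,A_+$ be the averages of $\sum_jw(\cdot-z_j)$ over the three central gaps. Their differences converge absolutely when taken term by term. The sum in (13), multiplied by $1+u+v$, equals
$$\frac{A_+-A_0}{1+v}+\frac{A_--A_0}{1+u}.\tag{14}$$

Let $\mu_v(s)$ be the average of $w$ on $[s,s+v]$, and put $\mu=\mu_1$. Then
$$\begin{aligned}A_+-A_0={}&\mu_v(0)-\mu(0)+\sum_{s=0}^\infty[\mu_v(s)-\mu(s+v)]\\&+\mu_v(1)-\mu(0)+\sum_{s=0}^\infty[\mu_v(1+u+s)-\mu(u+s)].\end{aligned}$$
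Since $\varphi'''>0$ on $(0,\infty)$, we have $\varphi[s,s+v,s+1]\le\varphi[s,s+1,s+2]$ for $s\ge1$. Equivalently,
$$\mu_v(s)-\mu(s)\ge\tfrac{1-v}2\big(\mu(s)-\mu(s+1)\big).$$
Summing this over $s=1,2,\dots$ gives at least $(1-v)\mu(1)/2$. So does summing over $s=1,\,1+u,\,2+u,\dots$, because $\mu(1+u)\ge\mu(2)$. Also $\sum_{s\ge0}[\mu(s)-\mu(s+v)]=\varphi(v)$. Hence
$$A_+-A_0\ge2\mu_v(0)-3\mu(0)+\varphi(v)+(2-v)\mu(1)-\mu(u)=\frac{P(v)}b+\mu(v)-\mu(u),$$
where
$$P(v)=2v^{b-1}(1+v)-3+(2-v)(2^b-1)-(1+v)^b.$$

The function $P$ is convex on $(0,1]$, since $(v^{b-1}(1+v))''=(1-b)v^{b-3}(2-b-bv)>0$. Also $P(1)=0$, and $2^{b-1}\ge b$ gives
$$P'(1)=4b-1-2^{b-1}(2+b)\le-(1-b)^2<0.$$
So $P>0$ on $(0,1)$. By symmetry, (14) is at least
$$\frac{P(v)}{b(1+v)}+\frac{P(u)}{b(1+u)}+\big(\mu(v)-\mu(u)\big)\Big(\frac1{1+v}-\frac1{1+u}\Big).$$
The last term is nonnegative because $\mu$ is decreasing. ∎

### 4.2 Positions of the particles

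Define $y_n\in[0,\ell]$ by $\int_0^{y_n}\rho=n$. Let $g_n$ be the length of the cell $[y_{n-1},y_n]$, and $\gamma_n$ its barycentre for $\rho$. With $\hat n=\min(n,N+1-n)$,
$$g_n\asymp(1+d(\gamma_n))^{b/2}\asymp\hat n^{b/(2-b)}.$$
As $\hat n\to\infty$, $g_n\rho(\gamma_n+g_nu)\to1$ locally uniformly in $u$. Write $S_n(x)=x_1+\dots+x_n$.

The spacing $g_n$ grows away from the edges, so the effective temperature there tends to zero. This is the reason for the next result.

**Proposition 5.** *For all $T,\varepsilon>0$ there is $M$ such that every $(T,T)$-regular configuration satisfies*
$$|x_n-\gamma_n|\le\varepsilon g_n\quad(\hat n\ge M),\qquad|S_n(x)-S_n(\gamma)|\le\varepsilon n\quad(M\le n\le N/2).$$

*Proof.* We use Lemma 1 with $r=T$, and constants may depend on $T$. Take any sequence of such configurations and labels with $\hat n\to\infty$, and put $g=g_n$. Since $D$ is bounded, along a subsequence $(x_{n+j}-\gamma_n)/g\to z_j$ for all $j\in\mathbb Z$, with $|z_j-j|\le C$. We must show that $z_0=0$.

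Fix $j$, let $i=n+j$, and put $W=U+\Phi(\cdot-x_i)$. On $[x_i-g,x_i+g]$, regularity and Lemma 1(c) give
$$W\ge W(x_i)-o(g^{1+b}),\qquad W''\le Cg^{b-1}-w(\cdot-x_{i+1}).\tag{15}$$
It follows that $U'(x_i)=W'(x_i)=o(g^b)$. If $x_{i+1}-x_i\le t\le g$, it also follows that
$$-o(g^{1+b})\le W(x_i+t)+W(x_i-t)-2W(x_i)\le t^2\big(Cg^{b-1}-(2t)^{b-1}\big).$$
This is impossible for $t=cg$ with $c$ small. So all gaps of $z$ lie in $[c,C]$.

The third divided difference of $U'$ at four consecutive particles is thus $o(g^{b-3})$. By (5) and the bound on $D$, particles farther than $Kg$ from $\gamma_n$ contribute $O(g^{b-3}K^{b-2})$ to it, for large $K$. Hence $z$ satisfies (13).

Recentre $z$ at gaps approaching the supremum of its gaps, and take a limit. The limit satisfies (13) and has a maximal gap, so it is a lattice by Lemma 4. Its spacing is $1$, because $|z_j-j|\le C$. So every gap of $z$ is at most $1$. The sequence $z_j-j$ is then nonincreasing and bounded, with limits $u_\pm$ as $j\to\pm\infty$.

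The functions $D(\gamma_n+gu)$ converge almost everywhere to
$$D_\infty(u)=\max\{j:z_j\le u\}+\tfrac12-u.$$
Let $f\in C_c^\infty$ be a probability density. Lemma 1(a) gives $|\int f(u)D_\infty(u_0+Ku)\,du|\le CK^{p-b}$ for large $K$, uniformly in $u_0$. Let $u_0\to\pm\infty$ through the integers, and then $K\to\infty$. The integral tends to $-u_\pm$. Thus $u_\pm=0$ and $z_j=j$, which proves the first assertion.

For large $n\le N/2$, exactly $n$ particles now lie to the left of $y_n$. By (P1) and $|G(y)|\le C(1+|y|)^p$,
$$S_n(\gamma)-S_n(x)=\int_{-y_n}^{y_n}D=\int G\,\mathcal L\mathbf 1_{[-y_n,y_n]}=O(y_n^{1+p-b}).$$
This is $o(n)$, since $n\asymp y_n^{1-b/2}$ and $p<b/2$. ∎

### 4.3 The energy in terms of partial sums

For strictly ordered $x$, regard $H$ as a function of $S_0,\dots,S_N$ through $x_n=S_n-S_{n-1}$. Let $I_n=(x_n,x_{n+1})$, with $x_0=-\infty$ and $x_{N+1}=+\infty$. Define
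$$\Gamma_n=\frac{\partial H}{\partial S_n}=-\int_{I_n}U''\quad(1\le n<N),\qquad c_{mn}=-\frac{\partial^2H}{\partial S_m\partial S_n}\quad(m\ne n).$$
Write $w_{ij}=w(x_i-x_j)$, with $w(\pm\infty)=0$. Differentiation gives
$$c_{mn}=\int_{I_m}\!\int_{I_n}w''(t-t')\,dt\,dt'>0\qquad(|m-n|\ge2),\tag{16}$$
$$c_{n-1,n}=\partial_n^2H-w_{n-1,n}-w_{n,n+1}+w_{n-1,n+1},\qquad\partial_n^2H=\kappa-\sum_{j\ne n}w_{nj}.$$
Since $H$ depends only on differences of the $S_n$,
$$v\cdot\nabla^2H\,v=\sum_{0\le m<n\le N}c_{mn}\big(S_m(v)-S_n(v)\big)^2,\tag{17}$$
$$\Gamma_n(x')-\Gamma_n(x)=\sum_{m\ne n}\bar c_{nm}(e_n-e_m),\qquad e=S(x')-S(x).\tag{18}$$
Here $\bar c_{nm}$ is the average of $c_{nm}$ on the segment from $x$ to $x'$.

*The half-infinite gas.* For $N=\infty$ take $\rho(y)=y^{-b/2}$ on $(0,\infty)$, and define $y_n,\gamma_n,g_n,D$ as before. For any $N\le\infty$ put $\kappa_m=\int_0^{y_m}w\rho$, so that $\kappa_N=\kappa$ for finite $N$. If $|y|$ and $\|D\|_\infty$ are bounded, integration by parts gives, for large $m$ and uniformly in $m'>m$ and $N$,
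$$\kappa_{m'}-\kappa_m-\sum_{m<j\le m'}w(y-x_j)=O(y_m^{b-1}).\tag{19}$$

For an infinite sequence with bounded $D$, we can therefore define $U''$, $\Gamma_n$ and $c_{mn}$ as limits of the same quantities for
$$H^{(m)}=\frac{\kappa_m}2\sum_{i\le m}x_i^2-\sum_{i<j\le m}\Phi(x_i-x_j).$$
The same limit defines the energy difference for a change of finitely many coordinates that preserves their sum. Indeed, such a difference is insensitive to affine terms in the one-body potential.

All these quantities are invariant under a translation $x\mapsto x+\delta$. By (19) they are continuous under coordinatewise convergence with $\|D\|_\infty$ bounded, including when $N\to\infty$. Formula (18) remains valid when $e_m=O(m)$. To see this, note that $\sum_mc_{nm}m$ converges absolutely, and that the last coupling of $H^{(m)}$ is $O(y_m^{b-2})=o(1/m)$.

By (16), only the nearest-neighbour couplings can be negative. The next lemma controls them.

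**Lemma 6.** *Let $N\le\infty$.*

*(a) If $\Gamma_n(x)=0$ for all $1\le n<N$, then all $c_{mn}(x)$ are positive.*

*(b) There are $c_*,\varepsilon_0,C>0$, depending only on $b$, with the following property. Suppose $\varepsilon\le\varepsilon_0$, $\|D\|_\infty\le K$, and $|x_j-\gamma_j|\le\varepsilon g_j$ whenever $\hat\jmath\ge K$. Then*
$$|g_n^{1-b}c_{n-1,n}-c_*|\le C\varepsilon\le c_*/2\qquad\text{for }\hat n\ge M(K,\varepsilon).$$

*Proof.* (a) Let $u,v$ be the gaps to the left and right of $x_n$. By homogeneity we may take $u+v=1$. The function $V=U''+\sum_{|j-n|\le1}w(\cdot-x_j)$ is concave on $[x_{n-1},x_{n+1}]$, and
$$c_{n-1,n}=V(x_n)-2w(u)-2w(v)+1.$$
Since $U''$ has mean zero on each gap, the means of $V$ on the two gaps are at least $2w(u)/b+1$ and $2w(v)/b+1$. Mixing the two uniform laws with weights $v$ and $u$ gives barycentre $x_n$. Jensen's inequality yields
$$\tfrac12c_{n-1,n}\ge\tfrac{1-b}b\big(v\,w(u)+u\,w(v)\big)-(u^b-u)-(v^b-v).$$
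This is positive, because $u^b-u\le(1-b)v$, $v^b-v\le(1-b)u$ and $w(u),w(v)>1$.

For $n=1$, the function $U''+w(\cdot-x_1)$ decreases on $I_1$ and has mean $w_{12}/b$ there. So $\partial_1^2H>w_{12}$, that is, $c_{01}>0$. The case $n=N$ is symmetric.

(b) We have $\partial_n^2H=w*\rho(x_n)-\sum_{j\ne n}w_{nj}$, with a common cutoff if $N=\infty$. The cells and particles with $|j-n|>L$ contribute $O(K(Lg_n)^{b-1})$, by integration by parts. As $\hat n\to\infty$, the remaining part, multiplied by $g_n^{1-b}$, is within $C\varepsilon+o(1)$ of
$$\int_{-L-1/2}^{L+1/2}w-\sum_{0<|j|\le L}w(j).$$
Here $C$ is independent of $L$, since $\sum_{j\ne0}|w'(j)|<\infty$. By convexity this expression increases with $L$, to a finite limit $d_*\ge2^{1-b}/b$. So (b) holds with $c_*=d_*-2+2^{b-1}$, which is positive because $2^{1-b}+2^{b-1}\ge2$. ∎

## 5. Distribution of $X_{\max}$

### 5.1 Typical fluctuations

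Let $\Omega$ be the set of strictly increasing sequences with
$$x_n-\gamma_n=o(g_n),\qquad S_n(x)-S_n(\gamma)=o(n).$$
For $L\ge2$, let $\pi_L$ be the kernel that keeps $S_L$ and $(x_j)_{j>L}$ fixed and resamples $x_1<\dots<x_L<x_{L+1}$ with density proportional to $e^{-\theta H}$. The resampling takes place on a bounded simplex, and involves only the energy differences defined in Section 4.3. A *Gibbs measure* is a probability measure on $\Omega$ that is invariant under every $\pi_L$.

**Proposition 7.** *For every $\theta\in(0,\infty)$ there is at most one Gibbs measure.*

*Proof.* If two Gibbs measures differ, the normalised positive and negative parts of their difference are mutually singular Gibbs measures. So it suffices to show that no two Gibbs measures $\mathbb P,\mathbb P'$ are mutually singular.

Choose $\varepsilon\le\varepsilon_0/2$ so small that $|x_n-\gamma_n|\le2\varepsilon g_n$ places $x_n$ in the interior of its cell. By Lemma 6(b) there is $M$ such that $c_{n-1,n}\ge cg_n^{b-1}$ for $n>M$, whenever all coordinates satisfy this bound. Write $h=(x_1,\dots,x_M)$ and
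$$\mathcal B_0=\{|x_n-\gamma_n|<\varepsilon g_n,\ n\le M\},\qquad\mathcal B=\{|x_n-\gamma_n|<\varepsilon g_n,\ n>M\}.$$

The measure $\mathbb P(h\in\cdot\,,\,x\in\mathcal B)$ is equivalent to Lebesgue measure on $\mathcal B_0$. Absolute continuity follows from invariance under $\pi_L$. For positivity, fix $\xi\in\Omega$ and take $L$ large. We have $S_L(\xi)-S_L(\gamma)=o(L)$ and $\sum_{M<n\le L}g_n\ge cL$. So every $h\in\mathcal B_0$ has a nonempty open set of completions in $\mathcal B$ with the boundary data of $\xi$.

The same holds for $\mathbb P'$. It remains to prove that, for almost every $h\in\mathcal B_0$,
$$\mathbb P(\,\cdot\mid h,\mathcal B)=\mathbb P'(\,\cdot\mid h,\mathcal B).\tag{20}$$

Fix a small $\delta>0$. Sample $x$ from $\mathbb P(\cdot\mid h,\mathcal B)$. Independently, let $x'$ be the translate by $\delta$ of a sample of $\mathbb P'(\cdot\mid h)$, conditioned on $x'\in\mathcal B$. Let $S,S'$ be their partial sums.

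Freeze these sums for $n\le M$ and $n\ge L$. By the definition of $\Omega$, with probability tending to $1$ as $L\to\infty$, we have $S_n\le S_n'$ at every frozen index. By translation invariance, the free sums have conditional densities $\mathsf p,\mathsf p'$ proportional to $e^{-\theta H}\mathbf 1_{\mathcal B}$, with their respective frozen data.

Preston's inequality [18] states that, if probability densities on $\mathbb R^d$ satisfy
$$\mathsf p(S\wedge S')\,\mathsf p'(S\vee S')\ge\mathsf p(S)\,\mathsf p'(S')\quad\text{for all }S,S',$$
then $\int f\mathsf p\le\int f\mathsf p'$ for every bounded increasing $f$.

To check the hypothesis, take $S,S'$ with positive densities. Put $e=S'-S$ and consider $S+te^+-t'e^-$ for $t,t'\in[0,1]$. The corners of this square are $S$, $S'$, $S\vee S'$ and $S\wedge S'$. The map $s\mapsto ts^+-t's^-$ is nondecreasing and $1$-Lipschitz. Hence each particle stays between $x_n$ and $x_n'$, and the constraint $\mathcal B$ is preserved. Moreover,
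$$\partial_t\partial_{t'}H^{(m)}=\sum_{j\ne n}c_{jn}\,e_j^+e_n^-\ge0$$
for large $m$, since $e_n^-$ vanishes unless $M<n<L$. Integrating over the square and letting $m\to\infty$ gives the hypothesis.

Now let $L\to\infty$. We get $\langle f(S)\rangle\le\langle f(S')\rangle$ for every bounded continuous increasing function $f$ of finitely many sums.

Next let $\delta\to0$. For $\mathbb P'(\cdot\mid h)$-almost every $\xi$ we have $\mathbf 1_{\mathcal B}(\xi+\delta)\to\mathbf 1_{\mathcal B}(\xi)$. This holds because $\xi_n-\gamma_n=o(g_n)$ and the coordinates with $n>M$ have densities. So the left side of (20) is stochastically smaller than the right side, in the variables $S$. Exchanging $\mathbb P$ and $\mathbb P'$ proves (20). ∎

*Proof of Theorem 1.* By Section 3.3, the least $T$ for which $x$ is $(T,T)$-regular is tight. Each $x_n$ is then tight, by the bound on $D$. Along a subsequence, realise the convergence of $T$ and of all coordinates almost surely. By Proposition 5, the limit satisfies the two asymptotic conditions defining $\Omega$.

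For finite $N$, the conditional law given $S_L$ and $(x_j)_{j>L}$ has the same form as $\pi_L$. Its one-body potential has second derivative $\kappa-\sum_{j>L}w(\cdot-x_j)$. By (19), this potential converges locally uniformly, modulo affine functions. So the limit has conditional law $\pi_L$ on the event $S_L<Lx_{L+1}$, where the simplex is nondegenerate.

These events increase to an event of probability one. Hence the limit has no ties, and it is a Gibbs measure. By Proposition 7 the whole sequence converges. Invariance under $\pi_2$ shows that $x_1$ has a density. The moments converge by the uniform bounds of Section 3.3. ∎

### 5.2 Tails of the limiting distribution

We prove Theorem 2. In each estimate $t$ is large and fixed, and $N\to\infty$ first. Choose $T$ so that the event $\mathcal A=\{r(x)\le T,\ |x_1|\le T\}$ has probability at least $1/2$.

**Left tail.** If $x_1>t$, Lemma 1(b) at $y=0$ gives $r(x)\ge ct$. The upper bound follows from (11).

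For the lower bound, start in $\mathcal A$ and shift by $2t$ every particle in $(-\infty,t]$. The resulting configuration has $x_1>t$. The number of shifted particles is $m\le Ct^{1-b/2}$, and $|U'|\le C_Tt^p$ on $[-T,3t]$. The energy therefore rises by at most
$$C_T\,m\,t^{1+p}+Cm^2t^{1+b}\le Ct^3.$$
The map is piecewise volume-preserving and at most $2^{Ct}$-to-one. Hence $\operatorname{Prob}(x_1>t)\ge e^{-C\theta t^3}$.

**Right tail.** On $\mathcal A$, move $x_1$ to $x_1-t-2T$. This map is injective and volume-preserving. It raises the energy by at most $\zeta(-t-3T)+O(t^{1+b})$. By (3) this gives the lower bound, since $2+b/2=(3-k)/2$.

For the upper bound, (11) gives $\operatorname{Prob}(r(x)>t^{5/6})\le e^{-c\theta t^{5/2}}$. This is negligible, since $2+b/2<5/2$. If $r(x)\le t^{5/6}$ and $-2t<x_1<-t$, then $|G|=o(t^{1+b/2})$ on $[-2t,0]$. Hence
$$\Delta(1,0)\ge\zeta(-t)-o(t^{2+b/2}).$$
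By (9), (3) and Markov's inequality, the limiting probability of $-2t<x_1<-t$ is at most $\exp[-\theta C_bt^{2+b/2}(1+o(1))]$. Summing over $t,2t,4t,\dots$ completes the proof. ∎

## 6. Distribution of $X_{\max}$ at low temperature

### 6.1 The ground state

**Lemma 8.** *$H$ has exactly one strictly ordered critical point $x^*$, and it is the global minimiser.*

*Proof.* A minimiser exists by coercivity. It has no ties: splitting a tie by $\pm t$ changes $H$ by at most $\kappa t^2-\Phi(2t)$, which is negative for small $t$.

By Lemma 6(a) and (17), every strictly ordered critical point is a nondegenerate local minimum. Along the flow $\dot x=-\nabla H$, each gap $g$ satisfies $\dot g\ge-\kappa g+2\varphi(g)$, which is positive for small $g$. So every trajectory stays in a compact set of strictly ordered configurations, and converges to one of these minima. Their basins are open and partition a connected set. Hence there is only one. ∎

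In particular $x^*$ is symmetric under reflection. By Lemmas 2 and 1(b), it is $(T,0)$-regular for a fixed $T$.

**Proposition 9.** *There is $z\in\Omega$, with $\Gamma_n(z)=0$ for all $n$, that has the following property. For every fixed $T$ and every sequence of $(T,\eta_N)$-regular configurations with $\eta_N\to0$, we have $x_n\to z_n$ for each $n$.*

*Proof.* For fixed $i$, the inequalities (15) hold with $g=1$, because $\eta_N\to0$. So $U'(x_i)\to0$, and $x_{i+1}-x_i$ stays bounded below. With Proposition 5, this shows that every subsequential limit lies in $\Omega$ and has $\Gamma\equiv0$.

Let $z\in\Omega$ be any sequence with $\Gamma\equiv0$. Let $z'$ be a limit of $x^*$ along a subsequence, to which we now restrict. It suffices to show that $\tau=S(z)-S(z')$ vanishes.

*Step 1: $\tau$ is bounded.* Apply (18) to $z$ and $z'+\delta$, with $0<\delta\le1$. By Lemma 6(b), the couplings at all sites $n>M$ are positive, with $M$ independent of $\delta$. The sequence $\tau_n-\delta n$ tends to $-\infty$, so its maximum is attained at some $n\le M$. Let $\delta\to0$, and repeat with the opposite sign. We may therefore put $K=1+\sup_n|\tau_n|$.

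*Step 2: a finite system that imitates $z$.* By Lemma 6 and continuity, there is $\varepsilon_1>0$ such that all configurations in
$$\mathcal V=\{x:|x_j-z_j|\le\varepsilon_1g_j\text{ for all }j\}$$
are strictly ordered and have positive couplings.

Fix a small $\delta>0$. Write $e=S(x)-S(x^*)$ and $\bar n=\min(n,N-n)$. Let $x$ minimise $H$ subject to
$$|e_n|\le K,\qquad|e_n-\tau_{\bar n}|\le\delta\bar n\qquad(0\le n\le N).\tag{21}$$
Every coordinatewise limit $\bar x$ of such configurations satisfies $|\bar x_j-z_j|\le\min(2\delta j,4K)$. Since $g_j\to\infty$, it lies in $\mathcal V$ when $\delta$ is small. Together with Proposition 5 and reflection, this shows that $x$ is strictly ordered for large $N$.

*Step 3: for large $N$, no constraint with $0<n<N$ is active.* By reflection we may take $n\le N/2$. We treat the upper constraints; the lower ones are identical. An active upper constraint forces $\Gamma_n(x)\le0$.

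Suppose $e_n=K$. Then $n\ge1/\delta$, and $e$ is maximal at $n$. On the segment from $x^*$ to $x$, every particle moves by at most $2K$. So for small $\delta$, Lemma 6(b) makes all couplings at $n$ positive. Since $e_0=0<K$, formula (18) gives $\Gamma_n(x)>0$, a contradiction.

Suppose instead that $e_n=\tau_n+\delta n$ for infinitely many $N$. Then $n\le2K/\delta$, so we may fix $n$ and pass to a limit $\bar x\in\mathcal V$ with $\Gamma_n(\bar x)\le0$. We have $S(\bar x)\le S(z+\delta)$, with equality at $n$ and strict inequality at large indices. Since $\Gamma_n(z+\delta)=0$, formula (18) gives $\Gamma_n(\bar x)>0$, again a contradiction.

*Step 4.* It follows that $\Gamma_n(x)=0$ for $0<n<N$. Also $\sum_i\partial_iH(x)=\kappa e_N=0$. So $x$ is a critical point, and $x=x^*$ by Lemma 8. Then (21) gives $|\tau_n|\le\delta n$ for every $n$. Let $\delta\to0$. ∎

### 6.2 Gaussian fluctuations

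We prove Theorem 3, writing $\theta=\theta_N\to\infty$.

**Localisation.** Put $\mathcal C(\varepsilon)=\{x:|x_n-x_n^*|\le\varepsilon g_n\text{ for all }n\}$. By Section 3.3 and Propositions 5 and 9, applied at both edges, there is $\varepsilon_N\to0$ with $\varepsilon_N\sqrt\theta\to\infty$ such that
$$\operatorname{Prob}\big(x\notin\mathcal C(\varepsilon_N/2)\big)=O(e^{-\sqrt\theta}).\tag{22}$$

On $\mathcal C(\varepsilon_N)$ we have $c_{mn}(x)/c_{mn}(x^*)\to1$, uniformly in $x,m,n$. For $|m-n|\ge2$ this follows from (16), since the gaps of $x^*$ are comparable to $g_n$ and change by factors $1+O(\varepsilon_N)$. For neighbours it follows from Lemma 6(b) away from the edges. Near the edges it follows from convergence to $c_{n-1,n}(z)>0$. The same argument gives $c_{n-1,n}(x^*)\ge cg_n^{b-1}$.

Let $\mathsf A=\nabla^2H(x^*)$. By (17), as quadratic forms,
$$\nabla^2H=(1+o(1))\,\mathsf A\quad\text{on }\mathcal C(\varepsilon_N).\tag{23}$$

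**The variance.** Let $v$ be the first column of $\mathsf A^{-1}$, and put $\sigma_N^2=v_1=v\cdot\mathsf Av$. By (17), $c_{n-1,n}v_n^2\le v_1$. Hence $v_1\le C$ and $|v_n|\le Cg_n$. Also $v_1\ge1/\mathsf A_{11}\ge c$.

We claim that $\sigma_N$ converges. The sums $s_n=S_n(v)$ solve
$$\sum_{m\ne n}c_{nm}(x^*)(s_n-s_m)=\mathbf 1_{n=1}\quad(n\ge1),\qquad s_0=0.$$
The maximum principle gives $0\le s_n\le s_1\le C$. By (16), the tails $\sum_{m>L}c_{nm}$ tend to zero as $L\to\infty$, uniformly in $N$, for each fixed $n$. So every limit of $s$ is a bounded solution of the same system with couplings $c_{nm}(z)$.

The difference $\tilde s$ of two such solutions solves the homogeneous system. So does the sequence $n\mapsto n$, by (18) and translation invariance. For $\delta>0$ the sequences $\pm\tilde s_n-\delta n$ tend to $-\infty$, so they attain their maxima at $n=0$. Letting $\delta\to0$ gives $\tilde s=0$.

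Therefore $\sigma_N\to\sigma_k\in(0,\infty)$. The number $\sigma_k^2$ is the effective resistance between the nodes $0$ and $1$ of the network with conductances $c_{mn}(z)$.

**The limit law.** Let $\langle\cdot\rangle_1$ and $\langle\cdot\rangle_2$ denote averages conditioned on $\mathcal C(\varepsilon_N)$ and on $\mathcal C(\varepsilon_N/2)$. Put $\xi=\sqrt\theta\,(x_1-\langle x_1\rangle_1)$.

By the Brascamp–Lieb inequality [19], a density proportional to $e^{-V}$ on a convex set, with $\nabla^2V\ge\mathsf M>0$, satisfies $\operatorname{Var}x_1\le(\mathsf M^{-1})_{11}$. Apply this, using (23), to every exponential tilt in $\xi$. It gives $\langle\xi^2\rangle_1\le C$ and, for fixed $t$,
$$\log\langle e^{t\xi}\rangle_1\le t^2\sigma_k^2/2+o(1).$$
With (22), the first bound also gives $\langle\xi\rangle_2\to0$.

For the reverse inequality, fix $u\in\mathbb R$ and put $Z=\sqrt\theta\,v\cdot\nabla H$. For large $N$, the shift $x\mapsto x+uv/\sqrt\theta$ maps $\mathcal C(\varepsilon_N/2)$ into $\mathcal C(\varepsilon_N)$. By (23) it raises $\theta H$ by $uZ+u^2\sigma_k^2/2+o(1)$. A change of variables and Jensen's inequality give
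$$\log\langle e^{t\xi}\rangle_1\ge tu\sigma_k^2-u\langle Z\rangle_2-u^2\sigma_k^2/2+o(1).$$
Taking $t=0$ and small $u$ of either sign shows that $\langle Z\rangle_2\to0$. Taking $u=t$ then gives $\langle e^{t\xi}\rangle_1\to e^{t^2\sigma_k^2/2}$.

So $\xi$ converges to $\mathcal N(0,\sigma_k^2)$, with all moments, under the conditioned law. The conditioning can be removed by (22), the Cauchy–Schwarz inequality and the moment bounds on $x_1$.

Finally, $X_{\max}-\langle X_{\max}\rangle=-a(x_1-\langle x_1\rangle)$ and $a^2/\theta=\kappa/\beta$. Since $\kappa$ is a constant multiple of $N^{-(k+1)/(k+3)}$, formula (2) follows. ∎

## 7. Conclusions

For the harmonically confined Riesz gas with $-2<k<-1$, the edge is governed by the parameter $\theta_N$. If it has a finite positive limit, $X_{\max}$ follows the law $F_{k,\theta}$, which plays the role of the jellium law of [4]. If it diverges, as it does at every fixed temperature, $X_{\max}$ is Gaussian. The fixed-temperature exponent is given by (2).

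Some questions remain open. We have not identified the constant in the cubic left tail, and we have no closed formula for $F_{k,\theta}$ or $\sigma_k$. We have not treated the regime $\theta_N\to0$. The estimates of Sections 3 and 4 use the harmonic form of the trap, so universality in the confining potential is also left open.
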